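# Asymptotically sufficient statistics of minimal length for spectral density estimation and Gaussian white noise

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62B15, 62G20, 62M15, 94A29

*Key words and phrases.* Stationary Gaussian process, spectral density, Le Cam's deficiency, approximate sufficiency, metric entropy, channel capacity.

**Abstract**

A sample of size $n$ from a stationary Gaussian process is to be replaced by a statistic with finitely many values, at the price of a Le Cam deficiency $\varepsilon$. The spectral density is bounded away from zero and lies in a Sobolev ball of smoothness $\beta>1$, or $\beta>1/2$ under an additional Hölder condition. For every fixed $\varepsilon\in(0,1)$ the minimal number of bits is shown to be asymptotic to an explicit constant times $n^{1/(2\beta)}$. This follows from a coding theorem for Gaussian white noise over an arbitrary compact ellipsoid. Up to a term of lower order and an arbitrarily small change of the entropy radius, the minimal length is the arithmetic mean of the volumetric entropy and the Shannon capacity.

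## 1 Introduction and main results

Spectral analysis replaces a long record by a short summary. Let $\mathbf y^n=(y(1),\dots,y(n))$ be a sample from a real stationary Gaussian process with mean zero, covariance function $B[k]$ and spectral density
$$f(\lambda)=\frac1{2\pi}\sum_{k=-\infty}^\infty B[k]e^{\mathrm i\lambda k},\qquad \lambda\in[-\pi,\pi].$$
Fix $0<m<M$ and $Q>0$, and let $\Sigma_\beta$ be the class of spectral densities with
$$m\le f\le M,\qquad \sum_{k\ge1}k^{2\beta}B^2[k]\le Q .$$
For $\Sigma\subset\Sigma_\beta$, write $\mathcal E^n(\Sigma)$ for the experiment of observing $\mathbf y^n$ with unknown $f\in\Sigma$. How short can a summary be if it has to serve in every decision problem about $f$?

Golubev and Nussbaum (1998) raised this question by asking for an approximating regression model "of minimal dimensionality". For $\beta>1$ they reduced the experiment to $N_n$ empirical covariances, and these to a Gaussian regression, where $N_n$ grows slightly faster than $n^{1/(2\beta)}$. They gave no lower bound. Golubev, Nussbaum and Zhou (2010) later treated the white noise approximation.

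Dimension measures size only within a prescribed family of models, since a single real number can store any amount of data. An intrinsic measure is the number of values that a statistic takes. We determine the exact asymptotics of its logarithm.

Write $\|P-P'\|=\sup_A|P(A)-P'(A)|$. The deficiency of $\{P_f\}$ with respect to $\{G_f\}$ is the infimum of $\sup_f\|TP_f-G_f\|$ over Markov kernels $T$. Le Cam's distance $\Delta$ is the larger of the two deficiencies; see Le Cam and Yang (1990). Logarithms are natural.

**Definition 1** A code with $L$ symbols consists of two Markov kernels not depending on $f$: an encoder from the sample space to $\{1,\dots,L\}$, and a decoder back to the sample space. If $T$ is their composition, the error of the code in the experiment $\mathcal E=\{P_f\}$ is $\sup_f\|TP_f-P_f\|$.

**Definition 2** The length $\ell(\mathcal E,\varepsilon)$ is the smallest value of $\log L$ among codes with error at most $\varepsilon$.

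From the output of such an encoder, every procedure can be imitated with a change of risk of at most $\varepsilon$, for all $f$ and all losses with values in $[0,1]$.

The closest earlier work is Hayashi and Tan (2018). For regular parametric families of fixed dimension $d$, with the error averaged over a prior, they found that the minimal length is $\frac d2\log n$ to first order, whatever the value of $\varepsilon\in(0,1)$. In the nonparametric white noise model, Zhu and Lafferty (2018) studied one particular decision problem, estimation with quadratic loss. There the critical length is of order $n^{1/(2\beta+1)}$. We know of no earlier sharp result for deficiency in an infinite dimensional model.

Let $\Phi$ be the standard normal distribution function and define $t_\varepsilon$ by
$$2\Phi(t_\varepsilon/2)-1=\varepsilon .$$
Two normal laws with identity covariance are at distance $\varepsilon$ exactly when their means are at distance $t_\varepsilon$.

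**Theorem 1** *If $\beta>1$, let $\Sigma=\Sigma_\beta$. If $1/2<\beta\le1$, let $\Sigma$ consist of those $f\in\Sigma_\beta$ which satisfy $|f(x)-f(y)|\le C_0|x-y|^\alpha$, for fixed $C_0>0$ and $\alpha\in(1/2,\beta)$. Then for every fixed $\varepsilon\in(0,1)$, as $n\to\infty$,*
$$\ell(\mathcal E^n(\Sigma),\varepsilon)=(1+o(1))\,\frac\beta2\left(\frac{\sqrt{nQ}}{2\pi m\,t_\varepsilon}\right)^{1/\beta}.$$

**Remark 1** Equivalently, the smallest error attainable with length $b\,n^{1/(2\beta)}$ converges to
$$2\Phi\left(\frac{\sqrt Q}{4\pi m}\Big(\frac{\beta}{2b}\Big)^{\beta}\right)-1 .$$
Hence asymptotically sufficient statistics of length $\ell_n$ exist if and only if $\ell_n/n^{1/(2\beta)}\to\infty$. If $\ell_n/n^{1/(2\beta)}\to0$, the error tends to 1. This applies in particular to the length $n^{1/(2\beta+1)}$ used for estimation.

Theorem 1 rests on a result that covers parametric, high dimensional and nonparametric models at once. Let $\mathcal G(\Theta)$ be the experiment
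$$X_k=\theta_k+\xi_k,\qquad k=1,2,\dots,\qquad\theta\in\Theta, \tag{1}$$
with independent $\mathcal N(0,1)$ errors. For $a_1\ge a_2\ge\dots\ge0$ with $a_k\to0$, consider the ellipsoid $\Theta(a)=\{(a_kv_k):\sum v_k^2\le1\}$. Put
$$H(s)=\sum_k\log_+\frac{a_k}s,\qquad S=\sum_k\log_+\frac{a_k}{\sqrt k},\qquad p=\#\{k:a_k\ge\sqrt k\}.$$

**Theorem 2** *Let $\varepsilon\in(0,1)$ and $0<s_-<t_\varepsilon<s_+$. There is a constant $C$, depending only on $\varepsilon,s_-,s_+$, such that for every ellipsoid $\Theta(a)$*
$$\frac{H(s_+)+S}2-C(p+1)\ \le\ \ell(\mathcal G(\Theta(a)),\varepsilon)\ \le\ \frac{H(s_-)+S}2+C(p+1).$$

Since $H(s)\ge p\log_+(\sqrt p/s)$, the remainder $p+1$ is $o(H(s))$ whenever $H(s)\to\infty$.

**Remark 2** The quantity $H(s)$ is the volumetric lower bound for the Kolmogorov $s$-entropy of $\Theta(a)$. For Sobolev ellipsoids the two are asymptotically equal (Luschgy and Pagès (2004)).

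The quantity $S$ is the Shannon capacity of the channel (1), up to $O(p+1)$. The lower bound for the capacity comes from the uniform prior on the section spanned by the first $p$ axes. The upper bound comes from the Kullback–Leibler divergence to the centered normal law with variances $a_k^2/p$ for $k\le p$ and $1$ for $k>p$.

Theorem 2 thus identifies the minimal length as the mean of entropy and capacity. Here are three examples.

* For a ball of radius $\sqrt n$ in $\mathbf R^d$, the length is $\frac d2\log n-\frac d4\log\min(d,n)+O(d)$. For fixed $d$ this agrees with the rate of Hayashi and Tan.
* For the analytic class $a_k=\sqrt n\,e^{-k}$ one has $S\sim H$, and the length is asymptotic to $(\log n)^2/8$.
* For the Sobolev class $a_k=\sqrt n\,k^{-\beta}$ one has $S=o(H)$, and the length is asymptotic to *one half* of the Kolmogorov entropy at radius $t_\varepsilon$.

The factor one half has a simple explanation. Storing a weakly informative coordinate with accuracy $\sqrt d$ costs $\frac12\log(1/d)$. The decoder can restore the variance with fresh noise, and the mean is then wrong only by the factor $1-d$. An error $s$ along an axis of length $a_k$ therefore costs $\frac12\log(a_k/s)$.

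**Remark 3** The formula does not extend to arbitrary sets. Let $\Theta$ consist of $0$ and $K$ coordinate vectors $re_k$, where $r$ is fixed and $2\Phi(r/2)-1>2\varepsilon$. Entropy and capacity are at most $\log(K+1)$, but $\ell\ge cK$.

Indeed, under $\theta=0$ the mutual informations between the symbol and the independent $X_k$ sum to at most $\log L$. If $\log L=o(K)$, the symbol is asymptotically independent of some $X_k$. Its laws under $0$ and $re_k$ then merge, whereas they must stay $2\Phi(r/2)-1-2\varepsilon$ apart.

A much simpler argument shows that the dimension found by Golubev and Nussbaum is minimal among Gaussian regressions, even if the regression function may depend on $f$ in any way.

**Theorem 3** *Let $\beta>1$. There exist maps $\mu_n:\Sigma_\beta\to\mathbf R^{N_n}$ such that $\{\mathcal N(\mu_n(f),I):f\in\Sigma_\beta\}$ is asymptotically equivalent to $\mathcal E^n(\Sigma_\beta)$ if and only if $n/N_n^{2\beta}\to0$.*

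The proofs use several known devices. The long axes are coded by a frequency polygon (Scott (1985)). For the other axes we use soft covering (Wyner (1975)) and the likelihood encoder (Song, Cuff and Poor (2016)). The code is obtained by random selection, and computational efficiency is not claimed. The lower bound places a Gaussian prior on the ellipsoid, as in Pinsker (1980). It ends with a rearrangement argument of the kind used by Szarek and Voiculescu (1996).

## 2 The coding scheme

We write $|\cdot|$ for the Euclidean norm, $\varphi_\theta$ for the density of $\mathcal N(\theta,I)$, and $\varphi=\varphi_0$. Products of vectors are taken coordinatewise.

By monotonicity,
$$a_k\ge\sqrt p\quad(k\le p),\qquad a_k<\sqrt{p+1}\quad(k>p). \tag{2}$$
Put $q(s)=\#\{k>p:a_k>s\}$ and, with $0\log0=0$,
$$\Psi(s)=\sum_{k\le p}\log a_k-\frac p4\log p+\frac12\sum_{k>p}\log_+\frac{a_k}s .$$
Since $|\log p!-p\log p|\le p$,
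$$\big|\Psi(s)-\tfrac12(H(s)+S)\big|\le(1+|\log s|)\,p. \tag{3}$$

We begin with the long axes.

**Lemma 1** *Let $p\ge1$ and $\delta\in(0,1)$. For the observations $X_1,\dots,X_p$ there is a code with error at most $2\delta$ and*
$$\log L\le\sum_{k\le p}\log a_k-\frac p4\log p+C(\delta)p .$$

*Proof.* Round each coordinate to the nearest multiple of $h\le1$. The decoder adds independent variables with the triangular density on $[-h,h]$.

In one coordinate, the resulting density is the linear interpolant of the averages of $\varphi_\theta$ over the rounding cells. At a point $x$ it differs from $\varphi_\theta(x)$ by at most $Ch^2\sup_{|y-x|\le2}|\varphi_\theta''(y)|$. Its $\chi^2$-divergence from $\varphi_\theta$ is therefore at most $Ch^4$, uniformly in $\theta$. For $p$ coordinates the divergence is at most $\exp(Cph^4)-1$. With $h=c(\delta)p^{-1/4}$ the total variation error is at most $\delta$.

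Let $\Theta_p$ be the projection of $\Theta(a)$ on the first $p$ coordinates, and let $b=\delta^{-1/2}$. With probability at least $1-\delta$ the noise vector has norm at most $b\sqrt p$. By (2), the whole rounding cube containing the observation then lies in $(b+2)\Theta_p$. The number of such cubes is at most
$$h^{-p}(b+2)^p\,(2\pi e/p)^{p/2}\prod_{k\le p}a_k .$$
Give each of them a symbol, and use one more symbol for all other cubes. ■

For the axes of intermediate length, a loss of a constant per coordinate would spoil the result. We need the following sharper statement.

**Lemma 2** *Let $\delta\in(0,1)$, $q\ge1$, $V\ge1$ and $d_1,\dots,d_q\in(0,1)$. There is a code on $\mathbf R^q$ with*
$$\log L\le\frac12\sum_{k=1}^q\log\frac1{d_k}+C(\delta)(V+\sqrt q)$$
*such that $\|T\mathcal N(\theta,I)-\mathcal N((1-d)\theta,I)\|\le5\delta$ whenever $|\theta|^2\le V$.*

Its proof is deferred to the Appendix.

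**Lemma 3** *If $0<s<t_\varepsilon$, then $\ell(\mathcal G(\Theta(a)),\varepsilon)\le\Psi(s)+C(\varepsilon,s)(p+1)$.*

*Proof.* Put $s'=(s+t_\varepsilon)/2$ and $q=q(s')$, and define $\delta>0$ by $7\delta=\varepsilon-(2\Phi(s'/2)-1)$. We treat three blocks independently, omitting any that is empty.

* For $k\le p$ use Lemma 1, and put $d_k=0$.
* For $p<k\le p+q$ use Lemma 2 with $d_k=s'/a_k$. By (2) we may take $V=p+1$.
* For $k>p+q$ store nothing, let the decoder produce pure noise, and put $d_k=1$.

The law of the output is within $7\delta$ of the law of (1) with mean $\theta-d\theta$. Since $d_ka_k\le s'$ for all $k$, we have $|d\theta|\le s'$ on $\Theta(a)$. The error is thus at most $\varepsilon$.

The length is at most $\Psi(s')+C(p+1+\sqrt q)$. Finally,
$$\Psi(s)-\Psi(s')\ge\frac q2\log\frac{s'}s\ge C\sqrt q-C',$$
which absorbs the term $C\sqrt q$. ■

## 3 The lower bound

A code is only required to reproduce the law of the data. We shall show that under a suitable prior its output must nevertheless be close to its input, with probability bounded away from zero. Input and output are independent given the symbol, and the next lemma limits how close two independent vectors can be.

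**Lemma 4** *Let $\eta,\delta>0$ and $d_1,\dots,d_K>0$. Let $g,g'$ be functions on $\mathbf R^K$ with values in $[0,D]$ and integrals at most 1. If*
$$\iint g(y)g'(y')\,\mathbf 1\Big\{\sum_k\frac{(y_k-y_k')^2}{d_k}\le2K\Big\}\,dy\,dy'\ge\delta,$$
*then*
$$\log D\ge-\frac12\sum_k\log(2\pi e\,d_k)-\eta K-C(\eta,\delta).$$

*Proof.* By scaling we may take all $d_k=1$. By the Riesz rearrangement inequality (Lieb and Loss (2001), Theorem 3.7), the integral does not decrease when $g,g'$ are replaced by their symmetric decreasing rearrangements.

The convolution of two symmetric decreasing functions is symmetric decreasing. We may therefore replace first $g$ and then $g'$ by $D\mathbf 1_{B_r}$, where $B_r$ is the centered ball of volume $1/D$. Hence
$$\mathbf P\{r^2|W-W'|^2\le2K\}\ge\delta,$$
where $W,W'$ are independent and uniform in the unit ball.

As $K\to\infty$, $|W-W'|^2\to2$ in probability. Thus $r^2\le Ke^{2\eta}$ for $K\ge K_0(\eta,\delta)$, and the claim follows from $\operatorname{vol}B_r\le(2\pi er^2/K)^{K/2}$. For $K<K_0$ use $\delta\le D\operatorname{vol}B_{\sqrt{2K}}$. ■

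For later use we allow the removal of a small part of the ellipsoid.

**Lemma 5** *Let $s>t_\varepsilon$. There are $\delta>0$ and $C$, depending only on $\varepsilon$ and $s$, with the following property. For every $\Theta(a)$ there is a centered Gaussian product measure $\Pi$ on finitely many coordinates, with variances satisfying $\sum\sigma_k^2/a_k^2\le1$, such that*
$$\ell(\mathcal G(\Theta(a)\setminus\mathcal X),\varepsilon)\ge\Psi(s)-C(p+1)$$
*for every Borel set $\mathcal X$ with $\Pi(\mathcal X)\le\delta$.*

*Proof.* Put $s_1=(s+t_\varepsilon)/2$, fix $\gamma\in(s_1/s,1)$, and define $\delta>0$ by
$$8\delta=2\Phi(s_1/2)-1-\varepsilon .$$
All constants below depend only on $\varepsilon$ and $s$.

*The prior.* Let $q=q(s)$ if $q(s)\ge q_0$, where $q_0$ is a large constant, and let $q=0$ otherwise. In the second case the last sum in $\Psi(s)$ is at most $C(p+1)$ by (2), so it can be ignored. Put $K=p+q$. We may assume $K\ge1$.

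Superscripts $(1)$ and $(2)$ refer to the blocks $k\le p$ and $p<k\le K$. Set
$$\sigma_k=c_0a_k/\sqrt p\ \text{ in block (1)},\qquad \sigma_k=\gamma a_k/\sqrt q\ \text{ in block (2)},$$
and $\theta_k=0$ for $k>K$. The two blocks contribute $c_0^2\chi_p^2/p$ and $\gamma^2\chi^2_q/q$ to $\sum\theta_k^2/a_k^2$, with an empty block contributing zero. For $c_0$ small and $q_0$ large we have $c_0^2+\gamma^2\le1$ and $\Pi(\Theta(a))\ge1-\delta$. By (2),
$$|\sigma^{(2)}|^2\le p+1. \tag{4}$$

Take a code with $L$ symbols and error at most $\varepsilon$ on $\Theta(a)\setminus\mathcal X$. Draw $\theta$ from $\Pi$. Let $J$ be the symbol, and let $X,X'$ be the first $K$ coordinates of the input and the output. The other input coordinates are pure noise and can be regarded as part of the encoder. We have
$$\|\mathcal L(\theta,X')-\mathcal L(\theta,X)\|\le\varepsilon+2\delta. \tag{5}$$

Define
$$Y_k=\frac{X_k}{\sqrt{1+\sigma_k^2}},\qquad Z_k=\frac{\sqrt{1+\sigma_k^2}}{\sigma_k}\,\theta_k-\sigma_kY_k,$$
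and define $Y',Z'$ by the same formulas from $(\theta,X')$. Computing covariances shows that $Y$ and $Z$ are independent standard normal vectors. The code sees $\theta$ only through $X$, so $Z$ is independent of $(Y,J,Y')$. Moreover,
$$Z'=Z+R,\qquad R=\sigma(Y-Y'). \tag{6}$$

*A test.* Let $\mathcal T$ be the set of $y\in\mathbf R^K$ with
$$|y|^2\ge K-b\sqrt K,\qquad |y^{(2)}|\le\sqrt q+b,\qquad\Big|\sum_{p<k\le K}\sigma_k(y_k^2-1)\Big|\le b\sqrt{p+1}.$$
By (4) and Chebyshev's inequality, the constant $b$ can be chosen so that
$$\mathbf P\{Y\notin\mathcal T\}\le\delta,\qquad \mathbf P\{|Z^{(1)}|^2>p+b\sqrt p\}\le\delta .$$

Let $\mathcal D$ be the set on which the absolutely continuous part of $\mathcal L(Y')$ has density at most $\varphi/\delta$, with a Lebesgue null set carrying the singular part removed. Markov's inequality gives $\mathbf P\{Y\notin\mathcal D\}\le\delta$.

Let $\mathcal A$ be the set of pairs $(y,z)$ such that
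$$y\in\mathcal T\cap\mathcal D,\qquad |z^{(1)}|^2\le p+b\sqrt p,\qquad\langle z^{(2)},y^{(2)}\rangle\ge-\tfrac12s_1|y^{(2)}|.$$
Then $\mathbf P\{(Y,Z)\in\mathcal A\}\ge\Phi(s_1/2)-3\delta$, and (5) yields
$$\mathbf P\{(Y',Z')\in\mathcal A\}\ge\Phi(s_1/2)-\varepsilon-5\delta. \tag{7}$$

*Closeness of input and output.* Consider the inequalities
$$|R^{(1)}|^2\le b_1\sqrt p,\qquad-\langle R^{(2)},Y'^{(2)}\rangle\le s_1|Y'^{(2)}|, \tag{8}$$
where $b_1$ is a large constant. Condition on $(Y,Y')$. We claim that if either inequality fails, then $(Y',Z')\in\mathcal A$ has conditional probability at most $\Phi(-s_1/2)$.

For the first inequality, $|Z'^{(1)}|^2$ has conditional mean $p+|R^{(1)}|^2$ and variance $2p+4|R^{(1)}|^2$ by (6). Chebyshev's inequality gives the claim for $b_1$ large. If the second inequality fails, membership in $\mathcal A$ forces
$$\langle Z^{(2)},Y'^{(2)}\rangle>\tfrac12s_1|Y'^{(2)}|,$$
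which has conditional probability at most $\Phi(-s_1/2)$.

Let $\Omega$ be the event that $Y\in\mathcal T$, $Y'\in\mathcal T\cap\mathcal D$ and (8) holds. From (7) and the claim,
$$\mathbf P(\Omega)\ge\Phi(s_1/2)-\Phi(-s_1/2)-\varepsilon-6\delta=2\delta. \tag{9}$$

On $\Omega$, the identity $(y-y')^2=y^2-y'^2-2y'(y-y')$ gives
$$\sum_{p<k\le K}\sigma_k(Y_k-Y_k')^2\le2b\sqrt{p+1}+2s_1(\sqrt q+b)\le2s_1\sqrt q+2b_2\sqrt{p+1}$$
with a constant $b_2$. Put
$$d_k=\frac{b_1}{2\sigma_k^2\sqrt p}\ \text{ in block (1)},\qquad d_k=\frac{s_1+b_2\sqrt{(p+1)/q}}{\gamma a_k}\ \text{ in block (2)}.$$
The last bound and the first inequality in (8) show that on $\Omega$
$$\sum_{k\le K}\frac{(Y_k-Y'_k)^2}{d_k}\le2p+2q=2K. \tag{10}$$

*Counting symbols.* The symbols of probability less than $\delta/L$ have total probability at most $\delta$. By (9) there is a symbol $j$ with
$$\mathbf P\{J=j\}\ge\delta/L,\qquad\mathbf P(\Omega\mid J=j)\ge\delta .$$
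Given $J=j$, the vectors $Y$ and $Y'$ are independent. Their conditional laws, restricted to $\mathcal T$ and $\mathcal T\cap\mathcal D$ respectively, have densities at most $L\delta^{-2}\varphi$. On $\mathcal T$ this is at most
$$D=L\delta^{-2}(2\pi e)^{-K/2}e^{b\sqrt K/2}.$$
Lemma 4 and (10), with $\eta=\frac14\log(\gamma s/s_1)>0$, give
$$\log L\ge-\frac12\sum_{k\le K}\log d_k-\eta K-C\sqrt K .$$

Block (1) contributes at least $\sum_{k\le p}\log a_k-\frac p4\log p-Cp$ to the first term on the right. Since $\log(1+x)\le x$, block (2) contributes at least
$$\frac12\sum_{p<k\le K}\log\frac{a_k}s+2\eta q-C\sqrt{(p+1)q}.$$
Altogether,
$$\log L\ge\Psi(s)+\eta q-C\sqrt{(p+1)q}-C(p+1)\ge\Psi(s)-C'(p+1).\qquad■$$

*Proof of Theorem 2.* Apply Lemma 3 with $s=s_-$ and Lemma 5 with $s=s_+$ and $\mathcal X=\emptyset$, and use (3). ■

## 4 The spectral density model

We use the following known result. Let a set of spectral densities be bounded away from zero and bounded in a Sobolev norm and a Hölder norm, both of index greater than $1/2$. Then the experiment given by $\mathbf y^n$ is asymptotically equivalent to observing
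$$dZ(\lambda)=\log f(\lambda)\,d\lambda+2\sqrt{\pi/n}\,dW(\lambda),\qquad\lambda\in[-\pi,\pi]. \tag{11}$$
See Theorems 1.1 and 1.2 of Golubev, Nussbaum and Zhou (2010). In the Hölder case the second of these is due to Grama and Nussbaum (1998). The result applies to the classes $\Sigma$ of Theorem 1, because for $\beta>1$ the Hölder bound follows from Sobolev embedding.

For an even real function $g$ put
$$g_k=\frac1{2\pi}\int_{-\pi}^\pi g(\lambda)\cos k\lambda\,d\lambda,\qquad|g|_\beta^2=\sum_{k\ge1}k^{2\beta}g_k^2,\qquad\|g\|_\beta^2=g_0^2+|g|_\beta^2 .$$
The Sobolev condition in $\Sigma_\beta$ reads $|f|_\beta\le\sqrt Q/(2\pi)$. In the cosine basis, (11) becomes the model (1), indexed by $k\ge0$, with
$$\theta_0(f)=\sqrt{n/2}\,(\log f)_0,\qquad\theta_k(f)=\sqrt n\,(\log f)_k\quad(k\ge1). \tag{12}$$

The set of these sequences is not an ellipsoid. The next lemma compares it with one at high frequencies.

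**Lemma 6** *Let $\beta>1/2$, $\eta\in(0,1)$ and $m<m'<M$. There is $k_0$ such that:*

*(a) every $f\in\Sigma_\beta$ satisfies*
$$\sum_{k>k_0}k^{2\beta}(\log f)_k^2\le(1+\eta)\frac{Q}{(2\pi m)^2};$$

*(b) if $u$ is even, $u_k=0$ for $k\le k_0$, and $|u|_\beta\le(1-\eta)\sqrt Q/(2\pi m')$, then $m'e^u\in\Sigma_\beta$.*

*Proof.* We use three standard facts about the periodic Sobolev space $H^\beta$ for $\beta>1/2$ (see Taylor (1996), Chapter 13). It embeds compactly in the continuous functions. It satisfies
$$\|gh\|_\beta\le C(\|g\|_\infty\|h\|_\beta+\|g\|_\beta\|h\|_\infty).$$
Composition with a smooth function maps bounded sets to bounded sets.

Consequently, if $u^j$ is bounded in $H^\beta$ and tends to zero uniformly, and $\psi$ is smooth near zero, then
$$\|(u^j)^2\psi(u^j)\|_\beta\to0. \tag{13}$$

In (b), the Cauchy–Schwarz inequality gives $\|u\|_\infty\le Ck_0^{1/2-\beta}$. So $m\le m'e^u\le M$ for large $k_0$. By (13), $|m'e^u|_\beta=m'|u|_\beta+o(1)$ uniformly as $k_0\to\infty$. This proves (b).

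Suppose that (a) fails for functions $f^j$ and cut-offs $k_j\to\infty$. Along a subsequence, $f^j$ converges to some $f\ge m$, weakly in $H^\beta$ and uniformly. Put $h^j=f^j-f$. Weak convergence gives
$$|h^j|_\beta^2=|f^j|_\beta^2-|f|_\beta^2+o(1)\le Q/(2\pi)^2+o(1).$$
By (13), $\log f^j=\log f+h^j/f+o(1)$ in $H^\beta$. The tail of the fixed function $\log f$ beyond $k_j$ tends to zero. We therefore reach a contradiction once we show, for $g=1/f$, that
$$\limsup_j|gh^j|_\beta\le\|g\|_\infty\limsup_j|h^j|_\beta. \tag{14}$$

Since $H^\beta$ is an algebra, it suffices by approximation to prove (14) for even trigonometric polynomials $g$. Let $\partial^\beta$ be the Fourier multiplier $|k|^\beta$. The function $\partial^\beta(gh)-g\,\partial^\beta h$ has Fourier coefficients
$$\sum_lg_l\,(|k|^\beta-|k-l|^\beta)\,h_{k-l}.$$
Its $L_2$-norm is thus at most $C(g)$ times the $H^{\beta-1}$-norm of $h$. For $h=h^j$ this tends to zero by compactness, and (14) follows. ■

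*Proof of Theorem 1.* Composing a code with the two kernels of an asymptotic equivalence increases its error by $o(1)$. The asserted constant is continuous in $\varepsilon$, so it suffices to consider the model (12).

For the upper bound put $A=(1+\eta)\sqrt{nQ}/(2\pi m)$. The functions $\log f$ are uniformly bounded. By Lemma 6(a), all $\theta(f)$ lie in the ellipsoid with semi-axes $C(\eta)\sqrt n$ for $k\le k_0$ and $Ak^{-\beta}$ for $k>k_0$. For this ellipsoid, Stirling's formula gives
$$H(s)=(1+o(1))\,\beta\,(A/s)^{1/\beta},\qquad S+p=O(n^{1/(2\beta+1)}).$$
Apply Theorem 2, and let $s_-\uparrow t_\varepsilon$ and $\eta\downarrow0$.

For the lower bound put $N=n^{1/(2\beta)}$ and $\kappa=(1-\eta)\sqrt Q/(2\pi m')$. Consider the ellipsoid with semi-axes $\kappa\sqrt n\,k^{-\beta}$ in the coordinates $\eta N\le k\le N/\eta$. These semi-axes are bounded uniformly in $n$. To each point $\theta$ associate
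$$u(\lambda)=\frac2{\sqrt n}\sum_k\theta_k\cos k\lambda,\qquad f=m'e^u .$$
For large $n$, Lemma 6(b) gives $f\in\Sigma_\beta$. The sequence (12) equals $\theta$ in the selected coordinates and is known in all others.

If $\beta\le1$ we must also check the Hölder condition. Let $\mathcal X$ be the set where $\|u\|_\infty>n^{-1/2}\log n$. Under the prior of Lemma 5, each $u(\lambda)$ is centered normal with variance $O(1/n)$. By Bernstein's inequality for trigonometric polynomials, $\|u\|_\infty$ is at most twice the maximum of $|u|$ over a grid of $O(N)$ points. Hence $\Pi(\mathcal X)\to0$. Off $\mathcal X$, the same inequality bounds the Hölder constant of $f$ by
$$CN^\alpha n^{-1/2}\log n=CN^{\alpha-\beta}\log n\to0 .$$

Thus Lemma 5 applies in both cases. Since $p$ is bounded, it gives for every $s>t_\varepsilon$
$$\liminf_{n\to\infty}\frac{\ell}N\ge\frac12\int_\eta^{1/\eta}\log_+\frac{\kappa x^{-\beta}}s\,dx .$$
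Let $\eta\downarrow0$, $m'\downarrow m$ and $s\downarrow t_\varepsilon$, and use $\int_0^\infty\log_+(cx^{-\beta})\,dx=\beta c^{1/\beta}$. ■

*Proof of Theorem 3.* Suppose $n/N_n^{2\beta}\to0$. By Lemma 6(a), $\sum_{k\ge N_n}\theta_k^2(f)\to0$ uniformly. The first $N_n$ coordinates of (12) therefore form an equivalent model.

Conversely, suppose that equivalence holds and $N_n\le C_1n^{1/(2\beta)}$ along a subsequence. Put $K=\lceil5C_1n^{1/(2\beta)}\rceil$. By Lemma 6(b), the set $\theta(\Sigma_\beta)$ contains a ball of fixed radius $r>0$ in the coordinates $K<k\le2K$. This ball contains $2^K$ points at mutual distances at least $r/2$.

Asymptotic equivalence preserves pairwise total variation distances up to a uniform $o(1)$. It therefore preserves bounded distances between the means up to $o(1)$. For large $n$ the images of our points under $\mu_n$ are $r/3$-separated and lie in a ball of radius $2r$. Comparison of volumes gives $2^K\le13^{N_n}$, which contradicts $K\ge5N_n$. ■

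## 5 Appendix

*Proof of Lemma 2.* Put $\rho=1-d$ and $I_0=\frac12\sum_k\log(1/d_k)$. For $|\theta|^2\le V$ consider the chain
$$X\sim\mathcal N(\theta,I),\qquad U=\sqrt\rho\,X+\sqrt d\,\zeta,\qquad X'=\sqrt\rho\,U+\sqrt d\,\zeta',$$
where $\zeta,\zeta'$ are standard normal and $X,\zeta,\zeta'$ are independent. Then $U\sim\mathcal N(\sqrt\rho\,\theta,I)$ and $X'\sim\mathcal N(\rho\theta,I)$. We shall replace $U$ by a variable with finitely many values.

Write the transition density of either step as $w(x,u)\varphi(u)$, and put
$$\Lambda_\theta(u)=\int\varphi_\theta(x)w(x,u)\,dx=\exp\big(\langle\sqrt\rho\,\theta,u\rangle-\tfrac12|\sqrt\rho\,\theta|^2\big).$$
We have
$$\log w(X,U)=I_0+\tfrac12(|U|^2-|\zeta|^2),\qquad\log w(U,X')=I_0+\tfrac12(|X'|^2-|\zeta'|^2).$$
Each squared norm has mean $q+O(V)$ and variance $O(q+V)$. The variable $\log\Lambda_\theta(U)$ has mean and variance at most $V$. By Chebyshev's inequality there is $b=b(\delta)$ such that, with $\tau=\exp(I_0+b(V+\sqrt q))$,
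$$\mathbf P\{w(X,U)\le\tau,\ \Lambda_\theta(U)w(U,X')\le\tau\}\ge1-\delta. \tag{15}$$

*The code.* Draw independent standard normal vectors $U_1,\dots,U_L$. Put
$$\bar w=\min(w,\tau),\qquad G(x)=\frac1L\sum_j\bar w(x,U_j),\qquad\bar\Lambda_\theta(u)=\int\varphi_\theta(x)\bar w(x,u)\,dx .$$
Given $x$, the encoder selects $j$ with probability
$$\frac{\bar w(x,U_j)}{L\max(1,G(x))},$$
and selects an extra symbol with the remaining probability. The decoder turns $j$ into a vector with density $w(U_j,\cdot)\varphi$, and the extra symbol into pure noise.

If the factor $\max(1,G)$ were absent, symbol $j$ would have weight $\bar\Lambda_\theta(U_j)/L$. The factor reduces these weights by the total amount
$$\int\varphi_\theta\,(G-1)_+\le E_1:=e^{V/2}\Big(\int\varphi\,(G-1)_+^2\Big)^{1/2}. \tag{16}$$
For each $x$ we have $\mathbf EG(x)\le1$ and $\operatorname{Var}G(x)\le\tau/L$. Therefore
$$\mathbf EE_1\le e^{V/2}\sqrt{\tau/L}. \tag{17}$$

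*The law of the output.* Define
$$F_\theta(x')=\frac1L\sum_j\min\{\bar\Lambda_\theta(U_j)w(U_j,x'),\tau\},\qquad\nu_\theta(x')=\mathbf EF_\theta(x').$$
By (16), the output density is at least $\varphi F_\theta$ minus a nonnegative function of integral at most $E_1$. Dropping the truncations shows that $\varphi\nu_\theta\le\varphi_{\rho\theta}$, while (15) shows that $\int\varphi\nu_\theta\ge1-\delta$. Hence
$$\|T\mathcal N(\theta,I)-\mathcal N(\rho\theta,I)\|\le\delta+E_1+\int\varphi\,(\nu_\theta-F_\theta)_+\le3\delta+E_1+E_2(\theta), \tag{18}$$
where
$$E_2(\theta)=\int\varphi\,\big(\nu_\theta-F_\theta-\delta(1+\nu_\theta)\big)_+ .$$

At each point, $F_\theta$ is an average of $L$ independent variables with values in $[0,\tau]$. Where $\nu_\theta>0$, Chernoff's bound gives
$$\mathbf P\{F_\theta<\nu_\theta-\delta(1+\nu_\theta)\}\le\exp\Big(-\frac{L\delta^2(1+\nu_\theta)^2}{2\tau\nu_\theta}\Big)\le e^{-2L\delta^2/\tau}.$$
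The integrand in $E_2(\theta)$ is at most $\varphi\nu_\theta$, so
$$\mathbf EE_2(\theta)\le e^{-2L\delta^2/\tau}. \tag{19}$$

*Uniformity in $\theta$.* Choose a $\delta$-net $\mathcal M$ in the ball $|\theta|^2\le V$ with at most $(1+2\sqrt V/\delta)^q$ points. Take $L=\lceil C_2\tau qe^V\rceil$. By (17) and (19), if $C_2=C_2(\delta)$ is large enough then
$$\mathbf E\Big(E_1+\sum_{\theta\in\mathcal M}E_2(\theta)\Big)\le\delta .$$
Fix $U_1,\dots,U_L$ for which the expression in parentheses is at most $\delta$. Then the right side of (18) is at most $4\delta$ on $\mathcal M$.

Moving $\theta$ by at most $\delta$ changes each of the two laws in (18) by at most $\delta/2$. So the bound $5\delta$ holds on the whole ball. The code has $L+1$ symbols, and $\log(L+1)\le I_0+C(\delta)(V+\sqrt q)$. ■

## References

[1] Golubev, G. and Nussbaum, M. (1998). Asymptotic equivalence of spectral density and regression estimation. Preprint, Weierstrass Institute, Berlin.

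[2] Golubev, G. K., Nussbaum, M. and Zhou, H. H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.* **38**, 181–214.

[3] Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* **111**, 167–214.

[4] Hayashi, M. and Tan, V. Y. F. (2018). Minimum rates of approximate sufficient statistics. *IEEE Trans. Inform. Theory* **64**, 875–888.

[5] Le Cam, L. and Yang, G. (1990). *Asymptotics in Statistics.* Springer, New York.

[6] Lieb, E. H. and Loss, M. (2001). *Analysis,* 2nd ed. American Mathematical Society, Providence.

[7] Luschgy, H. and Pagès, G. (2004). Sharp asymptotics of the Kolmogorov entropy for Gaussian measures. *J. Funct. Anal.* **212**, 89–120.

[8] Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16**, 120–133.

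[9] Scott, D. W. (1985). Frequency polygons: theory and application. *J. Amer. Statist. Assoc.* **80**, 348–354.

[10] Song, E. C., Cuff, P. and Poor, H. V. (2016). The likelihood encoder for lossy compression. *IEEE Trans. Inform. Theory* **62**, 1836–1849.

[11] Szarek, S. J. and Voiculescu, D. (1996). Volumes of restricted Minkowski sums and the free analogue of the entropy power inequality. *Comm. Math. Phys.* **178**, 563–570.

[12] Taylor, M. E. (1996). *Partial Differential Equations III: Nonlinear Equations.* Springer, New York.

[13] Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21**, 163–179.

[14] Zhu, Y. and Lafferty, J. (2018). Quantized minimax estimation over Sobolev ellipsoids. *Inf. Inference* **7**, 31–82.
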